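# A Sharp Local Minimax Bound for Volatility Inference over Endogenous Sampling Schemes with Microstructure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the integrated volatility $Q$ of an Itô process can be estimated from $N$ noisy observations taken at arbitrary stopping times. We assume bounded coefficients, non-degenerate volatility, $N$ of a given nonrandom order, and Gaussian noise of variance $\omega^2\ge0$. Risk is measured in the local asymptotic minimax sense, over small changes of the coefficients and of the link between the price and the times. For every such sampling scheme and every estimator, the risk is at least that of a centered normal error with variance
$$\frac{2Q^2}{3N}\sqrt{1+\frac{12N\omega^2}{Q}}.$$
The bound is attained by a least squares estimator under an explicit scheme whose time stamps reveal the trade directions. Hence, at a fixed noise level, time endogeneity cannot improve the local minimax rate $N^{1/4}$, and its most favorable form lowers the classical efficiency constant $8$ to exactly $4/\sqrt3$.

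## 1. Introduction

Consider a latent log price
$$dX_t=\mu_t\,dt+\sigma_t\cdot dW_t,\qquad t\in[0,1],\tag{1}$$
with integrated volatility $Q=\langle X\rangle_1=\int_0^1|\sigma_t|^2dt$. Transaction data take the form
$$Y_i=X_{t_i}+\varepsilon_i,\qquad 0=t_0<t_1<\dots<t_N=1.\tag{2}$$
Inference about $Q$ has to deal with two features of such data:

- (a) the microstructure noise $\varepsilon_i$, whose variance we denote by $\omega^2$; and
- (b) the dependence of the times $t_i$ on the price.

When only (a) is present, the limits of inference are well understood. For equidistant times and Gaussian noise the best rate is $N^{1/4}$, and the efficient variance is $8\omega N^{-1/2}\int_0^1|\sigma_t|^3dt$ (Gloter and Jacod, 2001; Reiß, 2011). Ogihara (2018) gives a parametric efficiency theory for exogenous random times.

When only (b) is present, Fukasawa (2010) and Li et al. (2014) show that the realized volatility can acquire an asymptotic bias and a different variance. Fukasawa also shows that symmetric hitting times are optimal for this estimator. They give the variance $2Q^2/(3N)$, one third of the equidistant value under constant volatility.

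Li, Zhang and Zheng (2013), henceforth LZZ, treat (a) and (b) together without modeling the rule that generates the times. Their bias-corrected estimator has a rate arbitrarily close to $N^{1/4}$ when the mesh is of order $1/N$. Koike (2016) reaches $N^{1/4}$ under conditions on the expected durations, and finds that endogeneity then leaves the limit law of the pre-averaging estimator unchanged. Bibinger and Mykland (2016) reach a similar conclusion for multi-scale estimators. Dimitriadis et al. (2022) optimize the sampling times for given estimators, among times independent of the driving Brownian motion.

The results on endogenous times just described concern particular estimators, and the classical lower bounds do not apply to such times. Indeed, endogenous times carry information about $X$ that is free of noise. It is therefore unclear how far the results of LZZ can be improved, or even whether $N^{1/4}$ remains a barrier when the times are favorable.

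We answer this question in the local minimax sense. As in LZZ, the link between the price and the times is not taken to be known exactly. Let
$$V_n=\frac{2Q^2}{3N}\sqrt{1+\frac{12N\omega^2}{Q}},\tag{3}$$
where $n$ is the nonrandom order of $N$. Under the assumptions of Section 2, which include Gaussian noise for the lower bounds, we prove three results.

1. At every sampling scheme, $V_n$ is a lower bound for all estimators (Theorem 1). No condition on the mesh, the durations or the tricity is needed. The noise level may be fixed, shrinking or zero, so this also extends Fukasawa's bound from realized volatility to all estimators.
2. At a fixed noise level, $V_n\sim(4/\sqrt3)\,\omega Q^{3/2}N^{-1/2}$. The bound then needs only alternatives with the same drift and a uniformly close volatility. If the volatility is known to be constant, it holds with $4/\pi$ in place of $4/\sqrt3$ (Theorem 2).
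3. At every noise level, there are a scheme and an estimator that attain $V_n$ (Theorem 3).

The main idea is to attach to the given times a tracking problem, in which one follows $X$ by a step process and pays for each jump. The adjoint process of this problem is a perturbation of the price that changes $Q$ and is hard to detect.

Several ingredients come from other work. Lower bounds for tracking costs are studied by Fukasawa (2014) and by Cai, Rosenbaum and Tankov (2017), and our verification argument is of a type familiar in that literature. Adjoint processes in convex stochastic control go back to Bismut (1973). Martingales that stay close to a price but have a different volatility appear in Kusuoka's (1995) work on transaction costs. The optimal scheme resembles the uncertainty zones of Robert and Rosenbaum (2012). The estimator combines a regression of the Glosten and Harris (1988) type with a relation among spread, impact and volatility of the kind discussed by Wyart et al. (2008). To our knowledge, the passage from tracking costs to a bound for all estimators is new, and so is the sharp statistical bound (3).

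Section 2 defines the local model and Section 3 states the results. Section 4 compares (3) with the equidistant benchmark, and Section 5 lists what remains open. The theorems are proved in the Appendix.

## 2. Setup and assumptions

**Assumption 1.** The filtration $(\mathcal F_t)$ is the augmented filtration generated by $\mathcal F_0$ and an independent $d$-dimensional Brownian motion $W$. The coefficients in (1) are progressively measurable and bounded, and $|\sigma_t|$ is bounded away from zero. For each $n$, the $t_i$ in (2) are stopping times, with $N<\infty$ and $t_i=1$ for $i>N$. The noise is $\varepsilon_i=\omega\xi_i$, where $\omega=\omega_n\ge0$ is a bounded nonrandom sequence. The $\xi_i$ are i.i.d. with a fixed law of mean $0$ and variance $1$, and are independent of $\mathcal F_1$.

The lower bounds use two more assumptions.

**Assumption 2.** For some constant $R_0$, $P(n/R_0\le N\le R_0n)\to1$.

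**Assumption 3.** The $\xi_i$ are standard normal.

Put
$$\rho=\rho_n=\big(n^{-2}+12\omega^2/n\big)^{1/4}.$$
Under Assumption 2 this is the order of $\sqrt{V_n}$. We write $\|\cdot\|$ for the norm of $L^2([0,1],dt)$ and $\mathcal E$ for the stochastic exponential. The symbol $\mathcal N$ denotes a standard normal variable independent of $\mathcal F_1$.

We call $(P,X)$ the reference model. Nearby models are defined as follows.

**Definition.** A *local perturbation* is a sequence $(P^n,X^n)$ of the form
$$\frac{dP^n}{dP}=\mathcal E\Big(\int g^n\cdot dW\Big)_1,\qquad W^n=W-\int g^n\,dt,\qquad X^n=X_0+\int\mu^n dt+\int\sigma^n\cdot dW^n,$$
with progressively measurable $g^n,\mu^n,\sigma^n$, such that $\|g^n\|$ is bounded by a constant and
$$\sup_t|W^n_t-W_t|+\|\mu^n-\mu\|+\|\sigma^n-\sigma\|+\rho^{-1}\sup_t|X^n_t-X_t|\overset{p}\longrightarrow0.\tag{4}$$
In the perturbed model the stopping times $t_i$ and the noise are unchanged. One observes $Y_i=X^n_{t_i}+\varepsilon_i$, and the target is $Q^n=\langle X^n\rangle_1$.

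Under $P^n$, the process $W^n$ is a Brownian motion. The perturbed model is thus again an Itô process observed with noise at stopping times. Trades are now triggered by a signal $X$ that is close to the efficient price $X^n$ but need not equal it. No smoothness is imposed on $\sigma^n$.

**Remark 1.** Some uncertainty about the sampling rule is necessary. Suppose the times were known to be those at which the efficient price itself has moved by $n^{-1/2}$. Then $N/n=Q+O_p(n^{-1/2})$ whatever the noise. Our lower bounds use only perturbations with $\sup_t|X_t^n-X_t|=O_p(\rho^2)$. At a fixed noise level this is $O_p(n^{-1/2})$, the size of one latent return under equidistant sampling.

An *estimator* $T_n$ is a jointly measurable function of the sample point of $(\Omega,\mathcal F_1)$ and of $(Y_0,\dots,Y_N)$. The same function is used under every perturbation. This covers all statistics of the data $(t_i,Y_i)$. It also allows any $\mathcal F_1$-measurable side information, such as trade directions or an oracle bias correction.

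A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. We say that a sequence converges *stably under $P^n$* if it converges in law under $P^n$ jointly with every fixed $\mathcal F_1$-measurable random vector, the limit being defined on an extension of $(\Omega,\mathcal F_1,P)$.

## 3. Main results

We first give the lower bounds and then a scheme that attains the first of them.

### 3.1. Arbitrary sampling schemes: the lower bound

**Theorem 1.** *Under Assumptions 1–3, for all estimators $T_n$, every loss $\ell$ and every $G\in\mathcal F_1$,*
$$\sup_{(P^n,X^n)}\ \liminf_{n\to\infty}E^n\Big[1_G\,\ell\Big(\frac{T_n-Q^n}{\sqrt{V_n}}\Big)\Big]\ \ge\ P(G)\,E\ell(\mathcal N),\tag{5}$$
*where the supremum is over local perturbations.*

The proof is in Appendix A.2.

**Remark 2.** The scheme is fixed before the supremum is taken. Thus (5) holds at each scheme, including one designed to help the statistician. The variance $V_n$ involves the realized $Q$ and $N$, and $N/n$ need not converge.

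### 3.2. Fixed noise level: smaller classes of perturbations

The alternatives in Theorem 1 have coefficients that are close to $(\mu,\sigma)$ only in $L^2$. At a fixed noise level, which is the setting of LZZ, much milder alternatives suffice. Call a local perturbation *tame* if, for some constant $C$,
$$\mu^n=\mu,\qquad\sigma^n_t=(1+e^n_t)\sigma_t,\qquad|e^n_t|\le Cn^{-1/4},\qquad\sup_t|X^n_t-X_t|=O_p(n^{-1/2}).$$

**Theorem 2.** *Let Assumptions 1–3 hold with a fixed $\omega>0$.*

*(i) Inequality (5) holds with the supremum restricted to tame perturbations.*

*(ii) Suppose that $\sigma$ is a nonrandom constant. Restrict the supremum to tame perturbations in which each $e^n$ is a nonrandom constant. Then (5) holds with $V_n$ replaced by $(\sqrt3/\pi)V_n$.*

The proof is in Appendix A.3. If the reference model satisfies the basic conditions C(1)–C(5) of LZZ, then so does every tame perturbation for large $n$. For the conditions on the times this follows from Lemma 1(ii) below.

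Limit theorems under endogenous time typically contain a random bias and a random variance. The next result bounds that variance, whatever is done about the bias.

**Corollary 1.** *Let Assumptions 1–3 hold with a fixed $\omega>0$, and let $N/n\to R$ in probability. Suppose that, under every tame perturbation, $n^{1/4}(T_n-Q^n)$ converges stably to $\mathcal B+\sqrt\Sigma\,\mathcal N$, with the same $\mathcal F_1$-measurable $\mathcal B$ and $\Sigma\ge0$. Then*
$$\Sigma\ \ge\ V:=\frac4{\sqrt3}\,\frac{\omega Q^{3/2}}{\sqrt R}\quad\text{a.s.}$$
*In particular, no estimator has error $o_p(n^{-1/4})$ under all tame perturbations.*

*Proof.* We have $\sqrt nV_n\to V$ in probability. Apply Theorem 2(i) to $T_n-n^{-1/4}\mathcal B$, with $G=\{\Sigma<V\}$ and $\ell(x)=x^2/(1+x^2)$. This gives $E[1_G\,\ell(\sqrt{\Sigma/V}\,\mathcal N)]\ge P(G)E\ell(\mathcal N)$, which forces $P(G)=0$. ∎

### 3.3. An optimal scheme: sampling at the edges of a moving band

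Put
$$\delta=\frac1{n\rho},\qquad b=\frac{\rho+\delta}2,$$
and consider the clock $u_k=k/(3n^4)$, $0\le k\le3n^4$. A step process $H$, which plays the role of a mid-quote, starts at $H_0=X_0$ and moves only by the following rules.

- If $k\equiv1\pmod3$ and $X_{u_k}-H_{u_k-}\ge b$, a trade of sign $+1$ occurs at $u_k$, and $H$ rises by $\delta$.
- If $k\equiv2\pmod3$ and $X_{u_k}-H_{u_k-}\le-b$, a trade of sign $-1$ occurs at $u_k$, and $H$ falls by $\delta$.

Denote the trade times by $\tau_1<\dots<\tau_{N'}$ and their signs by $\chi_j$. The clock serves only to make each sign readable from its time stamp.

The sampling times are the trade times together with any nonrandom set of $o(n)$ points of $n^{-4}\mathbb Z\cap[0,1]$ that contains $0$ and $1$. If these extra points are spaced about $(\log n)/n$ apart, the mesh is $O(n^{-1+\eta})$ for every $\eta>0$, as required by condition C(3) of LZZ.

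When $\omega=0$ we have $b=\delta=n^{-1/2}$, which is symmetric hitting on a fine clock. At a fixed noise level the band has width of order $n^{-1/4}$, and it moves in much smaller steps, of order $n^{-3/4}$.

To define the estimator, let $m_j=\chi_1+\dots+\chi_{j-1}+\chi_j/2$. Regress the prices observed at the $\tau_j$ on $(1,\ m_j,\ \chi_j/2)$ by ordinary least squares. Call the coefficients $(\hat x,\hat\delta,\hat\rho)$, defined arbitrarily if the design is singular, and set
$$\widehat Q=N'\,\hat\delta\,\hat\rho.\tag{6}$$
This is the number of trades times the estimated price impact times the estimated spread. It depends only on the data $(t_i,Y_i)$ and has no tuning parameter.

**Theorem 3.** *Let Assumption 1 hold, with the times generated from $X$ as above. Then $n^{-1}\#\{i:t_i\le t\}\to\langle X\rangle_t$ in probability, uniformly in $t$, so Assumption 2 holds. For every local perturbation,*
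$$\frac{\widehat Q-Q^n}{\sqrt{V_n}}\Longrightarrow\mathcal N\qquad\text{stably under }P^n.$$
*The same holds with $V_n$ replaced by $\frac23\widehat Q\hat\rho^2$. In particular, for this scheme and $T_n=\widehat Q$, equality holds in (5).*

The proof is in Appendix A.4. It does not require Gaussian noise.

**Remark 3.** The asymptotic bias in LZZ comes from the covariation between the estimation error and the price. Here that covariation is $2\int(X-H)\,d\langle X\rangle$. It is negligible because the contributions of buys and sells cancel, so no bias correction is needed.

## 4. Comparison with equidistant sampling

Suppose that the volatility is constant, and put $x=N\omega^2/Q$. For equidistant times and Gaussian noise of known variance, the efficient variance is the inverse Fisher information of a Gaussian MA(1) model (see Gloter and Jacod, 2001):
$$V_n^{\rm eq}=\frac{2Q^2}N\,\frac{(1+4x)^{3/2}}{1+2x}.$$
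The table evaluates the ratio of this expression to (3).

| $x$ | $0$ | $0.1$ | $1$ | $10$ | $\infty$ |
|---|---|---|---|---|---|
| $V_n^{\rm eq}/V_n$ | $3$ | $2.79$ | $3.10$ | $3.41$ | $2\sqrt3\approx3.46$ |

The simulations of LZZ use $N\approx46{,}800$, $\omega=0.0005$ and $Q=0.0004$. For these values the asymptotic formulas give $\sqrt{V_n^{\rm eq}}\approx1.21\times10^{-5}$ and $\sqrt{V_n}\approx6.5\times10^{-6}$. The best endogenous scheme therefore nearly halves the asymptotic standard error.

## 5. Concluding remarks

Theorems 1 and 3 determine the smallest local minimax risk that a sampling scheme and an estimator can achieve together, under Gaussian noise of any bounded level. The information in endogenous times is worth a constant factor in the variance, but not a better rate.

Two questions are not settled here. First, we do not claim that the constant $4/\pi$ for constant volatility is sharp. Our results place the best constant for that model in $[4/\pi,\,4/\sqrt3]$. Second, the estimator (6) reads the trade directions from the time stamps. The lower bounds also cover estimators that use the sequence of prices alone, but we do not determine the best constant for that class.

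## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$ and may differ between occurrences. We abbreviate "with probability tending to one" by w.h.p., and write $U=\int\sigma\cdot dW$, so that $\langle U\rangle=\langle X\rangle$. By Lenglart's inequality, a continuous local martingale that starts at $0$ and has quadratic variation $O_p(r_n^2)$ is uniformly $O_p(r_n)$. The same holds with $o_p$.

### A.1. Prerequisites

For $q>0$ define
$$s=s(q)=(q^2+12\omega^2q)^{1/4},\qquad\delta=\frac qs,\qquad a=\frac{s-\delta}2,\qquad b=\frac{s+\delta}2.$$
Then $0\le a<b\le s$, and
$$b^2-a^2=q,\qquad4ab=s^2-\delta^2=\frac{12\omega^2\delta}s.\tag{A.1}$$
In this notation $\rho=s(1/n)$ and $V_n=\frac23Q\,s(Q/N)^2$. The parameters of Section 3.3 correspond to $q=1/n$. We have $n^{-1/2}\le\rho\le Cn^{-1/4}$ and $\omega/\sqrt n\le\rho^2$. Under Assumption 2, $c\rho^2\le V_n\le C\rho^2$ w.h.p.

**Lemma 1.** *(i) If $\|f_n\|=O_p(1)$ and $\sup_t|\int_0^tf_n\,du|=o_p(1)$, then $\sup_t|\int_0^tf_nh\,du|=o_p(1)$ for every bounded measurable process $h$.*

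*(ii) For a local perturbation, $dP^n/dP$ is bounded in $L^2(P)$. Hence $o_p$ and $O_p$ statements under $P$ remain true under $P^n$.*

*(iii) Let $f^n$ be uniformly bounded, progressively measurable and $\mathbb R^d$-valued, with $\sup_t|\int_0^tf^n du|=o_p(1)$. Then for every local perturbation and every $\Phi\in L^2(\mathcal F_1,P)$,*
$$E^n\Big[\Phi\exp\Big(\mathrm i\int_0^1f^n\cdot dW^n+\tfrac12\|f^n\|^2\Big)\Big]\to E\Phi.$$
*In particular, $P^n(G)\to P(G)$ for $G\in\mathcal F_1$.*

*Proof.* (i) Let $h^k$ be obtained by averaging $h$ over dyadic intervals of length $2^{-k}$. Then
$$\sup_t\Big|\int_0^tf_nh\,du\Big|\le\|f_n\|\,\|h-h^k\|+C2^k\sup_t\Big|\int_0^tf_n\,du\Big|,$$
and $\|h-h^k\|\to0$ pathwise. Let $n\to\infty$ and then $k\to\infty$.

(ii) Use $\mathcal E(\int g^n\cdot dW)_1^2=\mathcal E(2\int g^n\cdot dW)_1\exp(\|g^n\|^2)$.

(iii) By (ii), these linear functionals of $\Phi$ are uniformly bounded on $L^2(P)$. It is therefore enough to treat the total family
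$$\Phi=\Phi_0\exp\Big(\mathrm i\int_0^1h\cdot dW+\tfrac12\|h\|^2\Big),$$
where $\Phi_0$ is bounded and $\mathcal F_0$-measurable and $h$ is a nonrandom step function. We have $\int h\cdot d(W-W^n)=o_p(1)$ and $\int h\cdot f^n dt=o_p(1)$. By boundedness, the expectation equals
$$E^n\Big[\Phi_0\,\mathcal E\Big(\mathrm i\int(h+f^n)\cdot dW^n\Big)_1\Big]+o(1)=E\Phi_0+o(1).$$
Finally, $E\Phi_0=E\Phi$. ∎

The next lemma turns a perturbation of the price into a lower bound. It uses the classical Gaussian prior argument for quadratic log-likelihoods (see Le Cam and Yang, 2000). It does not require the information to converge, which is what allows arbitrary times.

Fix an integer $m$. For $j\le m$ consider processes, depending on $n$, of the form
$$D^j_t=M^j_t-\int_0^t\zeta^j\,d\langle U\rangle,\qquad M^j_t=\int_0^t\phi^j\cdot dW,$$
with progressively measurable $\zeta^j$ and $\phi^j$. Suppose that, for all $j,k\le m$,
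$$\|\zeta^j\|\le C,\qquad\sup_t|D^j_t|=O_p(\rho^2),\qquad\|\phi^j\|+\|\zeta^k\phi^j\|=O_p(\rho).\tag{A.2}$$
Define
$$A_j=2\langle U,M^j\rangle_1,\qquad\Gamma_{jk}=\int_0^1\zeta^j\zeta^k\,d\langle U\rangle+\omega^{-2}\sum_{i=1}^ND^j_{t_i}D^k_{t_i}.$$
When $\omega=0$, we require $D^j_{t_i}=0$ for all $i,j$ and omit the sums that involve $\omega^{-2}$. For $\theta\in\mathbb R^m$ put
$$X^\theta=X+\theta^\top D,\qquad\frac{dP^\theta}{dP}=\mathcal E\Big(\int\theta^\top\zeta\,dU\Big)_1.$$

**Lemma 2.** *Let Assumptions 1–3 hold. For every bounded sequence $\theta_n$, $(P^{\theta_n},X^{\theta_n})$ is a local perturbation. Suppose moreover that, for some constants $\beta,\kappa>0$,*
$$\max_{j\le m}\frac{A_j^2}{\Gamma_{jj}+\kappa}\ge\beta^2V_n\quad\text{w.h.p.}\tag{A.3}$$
*Then the left side of (5), with the supremum restricted to these perturbations, is at least $P(G)E\ell(\beta\mathcal N)$.*

*Proof.* For $\theta=\theta_n$, direct substitution gives
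$$g^n=(\theta^\top\zeta)\sigma,\qquad\sigma^n=\sigma+\sum_j\theta_j\phi^j,\qquad\mu^n=\mu+(\theta^\top\zeta)\sum_j\theta_j\,\phi^j\cdot\sigma.$$
The process $\int\zeta^j|\sigma|^2dt=M^j-D^j$ is uniformly $o_p(1)$. Lemma 1(i), applied to the components of $h=\sigma/|\sigma|^2$, gives $\sup_t|W_t^n-W_t|=o_p(1)$. The rest of (4) follows from (A.2). Also
$$\langle X^{\theta_n}\rangle_1=Q+\theta_n^\top A+O_p(\rho^2).\tag{A.4}$$

Now let the observation consist of the sample point and $(Y_i)$. Its likelihood ratio against $\theta=0$ is exactly $\exp(\theta^\top\Lambda-\frac12\theta^\top\Gamma\theta)$, where
$$\Lambda_j=\int_0^1\zeta^jdU+\omega^{-2}\sum_{i=1}^ND^j_{t_i}(Y_i-X_{t_i}).$$
Under the prior $\Pi=N(0,\kappa^{-1}I)$, the posterior of $\theta$ is therefore normal with covariance $(\Gamma+\kappa I)^{-1}$. The variables $T_n,Q,A,V_n,1_G$ are functions of the observation. By the Cauchy–Schwarz inequality, the posterior variance of $\theta^\top A$ satisfies
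$$A^\top(\Gamma+\kappa I)^{-1}A\ge\max_j\frac{A_j^2}{\Gamma_{jj}+\kappa}.$$

Let $G_n$ be the event in (A.3), and put
$$r_n(\theta)=E^\theta\Big[1_G\,\ell\Big(\frac{T_n-Q-\theta^\top A}{\sqrt{V_n}}\Big)\Big].$$
Anderson's inequality gives $E\ell(x+v\mathcal N)\ge E\ell(\beta\mathcal N)$ for all real $x$ and $v\ge\beta$. Hence
$$\int r_n\,d\Pi\ \ge\ E\ell(\beta\mathcal N)\int P^\theta(G\cap G_n)\,\Pi(d\theta)\ \longrightarrow\ P(G)E\ell(\beta\mathcal N),$$
by Lemma 1 and dominated convergence. For any $B>0$ it follows that
$$\liminf_n\sup_{|\theta|\le B}r_n(\theta)\ge P(G)E\ell(\beta\mathcal N)-\Pi(|\theta|>B)\sup\ell.$$
Choose $|\theta_n|\le B$ that attains the inner supremum up to $1/n$. The loss is uniformly continuous, so (A.4) allows us to replace $Q+\theta_n^\top A$ by $\langle X^{\theta_n}\rangle_1$. Letting $B\to\infty$ completes the proof. ∎

### A.2. Proof of Theorem 1: arbitrary schemes

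We construct a single process $D$ for which $A^2/\Gamma$ is asymptotically four times the cost of a tracking problem. We then show that this cost is asymptotically at least $V_n/4$.

#### Step 1: The tracking problem

Fix $K\ge1$ and put $L=K\rho$. Define $S_0=0$ and
$$S_k=\inf\{t>S_{k-1}:|U_t-U_{S_{k-1}}|=L\}\wedge1.$$
The set $\mathcal S=\{S_k\}$ is finite and contains $0$ and $1$. Let $\bar U_t=U_{S_{k-1}}$ on $[S_{k-1},S_k)$ and $\bar U_1=\bar U_{1-}$, so that $|U-\bar U|\le L$. The number $\nu$ of points of $\mathcal S\cap(0,1)$ satisfies
$$\nu L^2\le\sum_k(U_{S_k}-U_{S_{k-1}})^2=Q+2\int_0^1(U-\bar U)\,dU=Q+O_p(\rho).\tag{A.5}$$

Let $\mathcal H$ be the set of adapted right-continuous step processes whose jumps lie in $(\{t_i\}\cup\mathcal S)\cap(0,1)$. For $H\in\mathcal H$ put
$$J(H)=\int_0^1(U-H)^2\,d\langle U\rangle+\omega^2\sum_{t_i\notin\mathcal S}(\Delta H_{t_i})^2.$$
Jumps on $\mathcal S$ are free. Their purpose is to keep the solution bounded.

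We claim that $EJ$ has a minimizer over $\mathcal H$ with $|H-\bar U|\le L$. Projecting $H_t$ onto $[\bar U_t-L,\bar U_t+L]$ keeps $H$ in $\mathcal H$. It does not increase $J$, because this interval contains $U_t$ and changes only on $\mathcal S$. So it suffices to minimize over the processes with $|H-\bar U|\le L$.

Enumerate $\{t_i\}\cup\mathcal S$ increasingly by stopping times $\vartheta_0=0,\vartheta_1,\dots$, with $\vartheta_j=1$ eventually. Identify $H$ with the sequence of $\mathcal F_{\vartheta_j}$-measurable variables
$$\eta_j=(H-\bar U)_{\vartheta_j}1_{\{\vartheta_j<1\}}.$$
The admissible sequences form a bounded, closed, convex subset of the Hilbert space with squared norm $\sum_j2^{-j}E\eta_j^2$. On this set $EJ$ is convex, lower semicontinuous by Fatou's lemma, and finite at $H=\bar U$. It therefore attains its minimum.

Let $H$ be such a minimizer. Write $J=J(H)$ and $Z=U-H$, so that $|Z|\le2L$.

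#### Step 2: The adjoint process

Define
$$\tilde M_t=E\Big[\int_0^1Z\,d\langle U\rangle\,\Big|\,\mathcal F_t\Big],\qquad\tilde D_t=\tilde M_t-\int_0^tZ\,d\langle U\rangle.$$
By martingale representation, $\tilde M=\tilde M_0+\int\tilde\phi\cdot dW$. Clearly $\tilde D_1=0$.

Take $B\in\mathcal F_{\vartheta_j}$ with $B\subset\{\vartheta_j<1\}$. The process $H+x1_B1_{[\vartheta_j,1]}$ belongs to $\mathcal H$ for every real $x$. Differentiating its expected cost at $x=0$ gives
$$E\Big[1_B\int_{\vartheta_j}^1Z\,d\langle U\rangle\Big]=\omega^2E\big[1_B\,\Delta H_{\vartheta_j}1_{\{\vartheta_j\notin\mathcal S\}}\big].$$
Since $B$ is arbitrary,
$$\tilde D=0\ \text{ on }\mathcal S,\qquad\tilde D_{t_i}=\omega^2\Delta H_{t_i}\ \text{ for }t_i\notin\mathcal S.\tag{A.6}$$
In particular $\tilde M_0=0$.

Let $S(t)$ be the first point of $\mathcal S$ in $[t,1]$. By (A.6) and optional sampling, $\tilde D_t=E[\int_t^{S(t)}Z\,d\langle U\rangle\mid\mathcal F_t]$. Therefore
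$$|\tilde D_t|\le2L\,E[(U_{S(t)}-U_t)^2\mid\mathcal F_t]\le8L^3.\tag{A.7}$$
By continuity this holds for all $t$ simultaneously. Itô's formula for $\tilde D^2$ then gives
$$E\langle\tilde M\rangle_1=2E\int_0^1\tilde DZ\,d\langle U\rangle\le CL^4.\tag{A.8}$$

Integration by parts for $Z\tilde D$, which vanishes at both ends of $[0,1]$, yields
$$0=\int_0^1Z_-\,d\tilde M-\int_0^1Z^2d\langle U\rangle+\int_0^1\tilde D\,dU-\sum_t\tilde D_t\Delta H_t+\langle U,\tilde M\rangle_1.$$
By (A.6), the second and fourth terms add up to $-J$. By (A.7) and (A.8), the two stochastic integrals are $O_p(\rho^3)$. Hence $\langle U,\tilde M\rangle_1=J+O_p(\rho^3)$.

Take $m=1$, $D=\tilde D/\rho$, $\zeta=Z/\rho$ and $\phi=\tilde\phi/\rho$. Then $|\zeta|\le2K$, and (A.2) follows from (A.7) and (A.8). If $\omega=0$, then (A.6) gives $D_{t_i}=0$ for all $i$. Using (A.6) once more, we obtain
$$\Gamma=\frac J{\rho^2},\qquad A=\frac{2\,(J+O_p(\rho^3))}\rho.\tag{A.9}$$

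#### Step 3: A pathwise lower bound for the cost

Let $q=x/n$, where $x$ is a fixed number in a given compact subset of $(0,\infty)$. Take $s,\delta,a,b$ as in A.1, so that $s\le C\rho$. Put
$$\gamma=\frac{a^2+ab+b^2}3=\frac{3s^2+\delta^2}{12},\qquad p=2\omega^2\delta=\frac23abs,\qquad\lambda=\omega^2\delta^2+\frac{\delta^3s}6.$$
The two expressions for $p$ agree by (A.1). The same identity gives $\lambda/q=(s^2+\delta^2)/12$, so
$$\gamma-\lambda/q=s^2/6.\tag{A.10}$$

Let $F$ be the even $C^1$ function that equals $\gamma z^2-z^4/6$ on $[0,b]$ and is affine on $[b,\infty)$. Since $b^2\ge\gamma$,
$$\tfrac12F''(z)+z^2\ge\gamma\qquad\text{for }|z|\ne b.\tag{A.11}$$
On $[0,b]$ we have
$$F'(z)=\tfrac23z(3\gamma-z^2)=p+\tfrac23(z-a)(b-z)(z+s).$$
Thus, on $[0,\infty)$, we have $0\le F'\le s^3$ everywhere and $F'\le p$ outside $[a,b]$. Moreover $\int_a^b(F'-p)\,dz=\delta^3s/6$. Consequently, for all real $z,z'$,
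$$F(z)-F(z')\le p|z-z'|+\frac{\delta^3s}6\le\omega^2(z-z')^2+\lambda.\tag{A.12}$$

Because $F'$ is Lipschitz, Itô's formula applies to $F(Z)$ between the jumps of $Z$. Together with (A.11) it gives
$$\int_0^1Z^2d\langle U\rangle\ge\gamma Q+\int_0^1F'(Z_-)\,dU-\sum_t\{F(Z_{t-})-F(Z_t)\}-F(Z_1)+F(Z_0).$$
The stochastic integral is $O_p(\rho^3)$. There are at most $N$ jumps outside $\mathcal S$, and we bound them by (A.12). For the jumps on $\mathcal S$ and for the end points we use $0\le F(Z)\le2Ls^3$. By (A.5), we obtain
$$J\ \ge\ \gamma Q-\lambda N-2Ls^3(\nu+1)+O_p(\rho^3)\ \ge\ \gamma Q-\lambda N-\frac{C\rho^2}K+O_p(\rho^3).\tag{A.13}$$
Here $C$ depends on the compact set and on the bound for $\sigma$, but not on $K$.

#### Step 4: Conclusion

Fix $\epsilon\in(0,1/3)$. By Assumptions 1 and 2, there is a finite set of positive numbers such that, w.h.p., one of its elements $x$ satisfies
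$$x\le nQ/N\le(1+\epsilon)x.$$
The process $H$ does not depend on $x$, so (A.13) holds simultaneously over this set. For the element just selected, $N\le Q/q$ and $s(Q/N)^2\le(1+\epsilon)s^2$. By (A.10),
$$4(\gamma Q-\lambda N)\ge\tfrac23Qs^2\ge\frac{V_n}{1+\epsilon}.$$

Since $V_n\ge c\rho^2$ w.h.p., we may fix $K$ so large that $4J\ge(1-2\epsilon)V_n$ w.h.p. Then (A.9) gives
$$\frac{A^2}{\Gamma+\kappa}=4J\,\frac J{J+\kappa\rho^2}\,(1+o_p(1))\ge(1-3\epsilon)V_n\quad\text{w.h.p.},$$
provided that $\kappa$ is small enough. Apply Lemma 2 with $\beta^2=1-3\epsilon$, and let $\epsilon\to0$. ∎

### A.3. Proof of Theorem 2: tame perturbations

For fixed $\omega>0$,
$$V_n=\frac4{\sqrt3}\,\omega Q^{3/2}N^{-1/2}(1+o_p(1)).$$
We use processes $D$ that do not depend on the times and are confined to a narrow band. In this subsection $b=yn^{-1/4}$ for a constant $y>0$.

#### Step 1: The perturbation for part (i)

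Let $Z$ be the two-sided Skorokhod reflection of $U/b$ in $[-1,1]$. Thus $Z$ is continuous and adapted, $Z_0=0$, and $Z-U/b$ has finite variation and moves only when $|Z|=1$. Put $D=b^2(Z-Z^3/3)$. The derivative of $z-z^3/3$ vanishes at $\pm1$, so
$$dD=b(1-Z^2)\,dU-Z\,d\langle U\rangle,\qquad|D|\le\tfrac23b^2.$$
Here $\zeta=Z$ and $\phi=b(1-Z^2)\sigma$.

The function $\Psi(z)=z^2/3-z^4/6$ also satisfies $\Psi'(\pm1)=0$. Hence
$$\int_0^1\big(\tfrac13-Z^2\big)d\langle U\rangle=b^2\Psi(Z_1)-b\int_0^1\Psi'(Z)\,dU=o_p(1).$$
It follows that
$$A=\tfrac43bQ\,(1+o_p(1)),\qquad\Gamma\le\frac Q3+\frac{4b^4N}{9\omega^2}+o_p(1).$$
The ratio of the leading terms has maximum
$$\max_{b>0}\frac{(4bQ/3)^2}{Q/3+4b^4N/(9\omega^2)}=\frac4{\sqrt3}\,\frac{\omega Q^{3/2}}{\sqrt N}.\tag{A.14}$$

#### Step 2: The perturbation for part (ii)

Now $\sigma$ is constant. Let $Z$ solve
$$dZ=b^{-1}dU-b^{-2}\tan(Z)\,d\langle U\rangle,\qquad Z_0=0.$$
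In the time scale $u=Qt/b^2$ this is a diffusion with drift $-\tan z$ and unit diffusion coefficient. Its scale function is $\tan z$, so the strong solution never leaves $(-\pi/2,\pi/2)$. Its invariant density is $(2/\pi)\cos^2z$, under which $\tan^2z$ has mean $1$. By the ergodic theorem, $\int_0^1\tan^2(Z_t)\,dt\to1$ in probability.

Take
$$\zeta_t=\tan(Z_t)\,1_{\{\int_0^t\tan^2(Z_u)du\le2\}},\qquad\phi=b\sigma.$$
Then $\|\zeta\|^2\le2$, and $D=b^2Z$ on $[0,1]$ w.h.p. Therefore
$$A=2bQ,\qquad\Gamma\le Q+\frac{\pi^2b^4N}{4\omega^2}+o_p(1).$$
This time
$$\max_{b>0}\frac{(2bQ)^2}{Q+\pi^2b^4N/(4\omega^2)}=\frac4\pi\,\frac{\omega Q^{3/2}}{\sqrt N}.\tag{A.15}$$

#### Step 3: Conclusion

In either case, take $D^1,\dots,D^m$ corresponding to finitely many values of $y$. They satisfy (A.2). The pair $(Q,N/n)$ lies w.h.p. in a fixed compact subset of $(0,\infty)^2$. The maximizing values of $y$ in (A.14) and (A.15) then lie in a compact subset of $(0,\infty)$.

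A sufficiently fine finite set of values of $y$ and a sufficiently small $\kappa$ therefore give (A.3). In part (i) this works for any $\beta^2<1$, and in part (ii) for any $\beta^2<\sqrt3/\pi$. Lemma 2, with the loss rescaled in part (ii), gives both bounds over the perturbations $(P^{\theta_n},X^{\theta_n})$.

These perturbations have $\sigma^n=(1+e^n)\sigma$ with $|e^n|\le Cn^{-1/4}$, and $e^n$ is a nonrandom constant in part (ii). It remains to make the drift exactly $\mu$.

For large $n$, keep $X^{\theta_n}$ and replace $g^n=(\theta_n^\top\zeta)\sigma$ by $\check g^n=g^n/(1+e^n)$. Under the resulting measure $\check P^n$, the process $X^{\theta_n}$ has drift $\mu$. Since $\|\check g^n-g^n\|\le Cn^{-1/4}$, the new sequence is a tame local perturbation. The same bound shows that the Kullback–Leibler divergence between $\check P^n$ and $P^{\theta_n}$ is $O(n^{-1/2})$. By Pinsker's inequality, the risks for a bounded loss differ by $o(1)$. ∎

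### A.4. Proof of Theorem 3: the optimal scheme

Here $q=1/n$ and $s=\rho$. Let $H$ be as in Section 3.3 and put $Z=X-H$. We index prices and noise variables by the trade number $j$. By Lemma 1(ii), the estimates of Step 1 also hold under $P^n$. Steps 2 and 3 are carried out under $P^n$.

#### Step 1: Behavior of the band

Let $\varsigma=n^{-3/2}$. Then $\varsigma\le\rho^3$, and $\varsigma<\delta$ for large $n$. The paths of $X$ are Hölder continuous of order $2/5$. So w.h.p. $X$ oscillates by at most $\varsigma$ on every interval of length $n^{-4}$. We work on this event.

Suppose that $Z<b$ at time $0$, or at a clock time with $k\equiv1$ after any trade there. Until the next clock time with $k\equiv1$ we have $Z\le b+\varsigma$, because an intervening sell leaves $Z\le-a\le0$. At that next time, either $Z<b$ already, or a buy brings $Z$ to at most $b+\varsigma-\delta<b$. By induction and the symmetric argument,
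$$|Z|\le b+\varsigma\le2\rho,\qquad Z_{\tau_j-}=\chi_j(b+o_j),\qquad Z_{\tau_j}=\chi_j(a+o_j),\qquad0\le o_j\le\varsigma.\tag{A.16}$$
Inside stochastic integrals we may thus replace $Z$ by its truncation $\bar Z$ at $\pm2\rho$.

For $k=2,3,4$ we have
$$(b+o_j)^k-(a+o_j)^k=b^k-a^k+O(\delta\rho^{k-2}\varsigma)=b^k-a^k+O(\rho^k/n).$$
Itô's formula for $Z^k$ therefore gives, uniformly in $t$,
$$\binom k2\int_0^tZ^{k-2}d\langle X\rangle=(b^k-a^k)\sum_{\tau_j\le t}\chi_j^k+O(N'\rho^k/n)+O_p(\rho^{k-1}).$$

For $k=2$ we have $b^2-a^2=1/n$. This gives first $N'=O_p(n)$, and then
$$n^{-1}\#\{j:\tau_j\le t\}=\langle X\rangle_t+O_p(\rho).\tag{A.17}$$
The first assertion of the theorem follows, and so does $V_n/\rho^2\to2Q/3$.

For $k=3$, use $\delta\sum_{\tau_j\le t}\chi_j=H_t-X_0=O_p(1)$ and $b^3-a^3\le3\delta\rho^2$. For $k=4$, use $b^4-a^4=(\rho^2+\delta^2)/(2n)$. We obtain
$$\sup_t\Big|\int_0^tZ\,d\langle X\rangle\Big|=O_p(\rho^2),\qquad4\int_0^1Z^2d\langle X\rangle=\frac{\rho^2+\delta^2}3\,Q+O_p(\rho^3).\tag{A.18}$$

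#### Step 2: CLT for an infeasible version

Define
$$T=2\delta\sum_j\chi_j(Y_j-X_0-\delta m_j),$$
and let $Z^n=X^n-H$. Since $X_0+\delta m_j=(H_{\tau_j-}+H_{\tau_j})/2$, Itô's formula for $(Z^n)^2$ gives the exact identity
$$T-Q^n=2\int_0^1Z^n_-\,dX^n+2\delta\sum_j\chi_j\varepsilon_j-(Z^n_1)^2.$$
By (4) and (A.16), the last term is $O_p(\rho^2)$, and
$$\int_0^1Z^n_-\,dX^n=\int_0^1\bar Z\mu\,dt+\int_0^1\bar Z\sigma\cdot dW^n+o_p(\rho).$$
Put $f^n=2\bar Z\sigma/\rho$. By (A.18) and Lemma 1(i), $\int_0^1\bar Z\mu\,dt=o_p(\rho)$ and $\sup_t|\int_0^tf^ndu|=o_p(1)$. Hence
$$\frac{T-Q^n}\rho=\int_0^1f^n\cdot dW^n+\Xi_n+o_p(1),\qquad\Xi_n=\frac{2\delta\omega}\rho\sum_j\chi_j\xi_j.$$

Let $\alpha_n=\delta^2/\rho^2\in(0,1]$. By (A.18), $\|f^n\|^2=(1+\alpha_n)Q/3+o_p(1)$. By (A.1), $(2\delta\omega/\rho)^2=(1-\alpha_n)/(3n)$. Expanding the characteristic function of $\xi_j$ to second order and using (A.17), we get
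$$E^n[e^{\mathrm iu\Xi_n}\mid\mathcal F_1]=\exp\{-u^2(1-\alpha_n)Q/6\}+o_p(1).$$
For bounded $\mathcal F_1$-measurable $\Phi$, Lemma 1(iii) now yields
$$E^n\big[\Phi e^{\mathrm iu(T-Q^n)/\rho}\big]=E^n\Big[\Phi e^{-u^2Q/3}\exp\Big(\mathrm iu\int_0^1f^n\cdot dW^n+\frac{u^2}2\|f^n\|^2\Big)\Big]+o(1)\longrightarrow E\big[\Phi e^{-u^2Q/3}\big].$$
So $(T-Q^n)/\rho$ converges stably to $\sqrt{2Q/3}\,\mathcal N$, and $(T-Q^n)/\sqrt{V_n}$ converges stably to $\mathcal N$.

#### Step 3: The least squares estimator

Let $v_j=(1,\ \delta m_j,\ \chi_j/2)^\top$. By (4) and (A.16),
$$Y_j=(X_0,\,1,\,\rho)\,v_j+\varepsilon_j+r_j,\qquad\max_j|r_j|=o_p(\rho).$$
With $h=H_1-X_0=O_p(1)$, summation gives
$$\sum_j\chi_j=\frac h\delta,\qquad\sum_j\chi_j\,\delta m_j=\frac{h^2}{2\delta}.\tag{A.19}$$
Both sums are $O_p(n\rho)$. Also $\delta m_j=X_{\tau_j}-X_0+O(\rho)$. By (A.17), the matrix $n^{-1}\sum_jv_jv_j^\top$ therefore converges in probability to a block diagonal matrix with blocks
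$$\int_0^1\begin{pmatrix}1&X_t-X_0\\X_t-X_0&(X_t-X_0)^2\end{pmatrix}d\langle X\rangle_t\qquad\text{and}\qquad\frac Q4.$$
This limit is a.s. invertible, because $X$ is continuous and not constant and $|\sigma|\ge c$.

Conditioning on $\mathcal F_1$ shows that
$$n^{-1}\sum_jv_j(\varepsilon_j+r_j)=O_p(\omega/\sqrt n)+o_p(\rho)=o_p(\rho).$$
Consequently $\hat x-X_0$, $\hat\delta/\delta-1$ and $\hat\rho-\rho$ are all $o_p(\rho)$.

The third normal equation reads $\sum_j\chi_j(Y_j-\hat x-\hat\delta m_j-\hat\rho\chi_j/2)=0$. Multiplying it by $2\delta$ and using (A.19), we find
$$N'\delta\hat\rho=T-2h(\hat x-X_0)-h^2(\hat\delta/\delta-1)=T+o_p(\rho).$$
Since $T=O_p(1)$, it follows that $\widehat Q=(\hat\delta/\delta)N'\delta\hat\rho=T+o_p(\rho)$. Step 2 then gives the stable convergence. Finally, $\frac23\widehat Q\hat\rho^2/V_n\to1$ in probability, which gives the feasible version. ∎
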